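\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\numberwithin{equation}{section}

\title{A Sharp Second-Order Maximum Principle for Singular Controls\\ with Several Recursive Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study a drift-controlled system with one-dimensional Brownian noise, an arbitrary control domain, and several recursive costs defined by a smooth Lipschitz system of backward equations. A control that is singular for a weighted sum of the costs can still transfer cost between the components, and the second-order condition known for one utility can then fail. We prove two necessary conditions that replace it. One is a pathwise orthogonality relation between two times. The other is a pointwise inequality containing a Weierstrass excess in $z$ and a parameter that runs over $[2-\sqrt6,2+\sqrt6]$. Neither requires Malliavin differentiability. Conversely, if the control domain is finite, the Hamiltonian has exactly two minimizers and the data are right-continuous, then the relation and the strict inequality imply optimality on a short random time interval.
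\end{abstract}

\section{Introduction}

Fix $T>0$. Let $W$ be a one-dimensional Brownian motion on a complete probability space, with augmented natural filtration $\{\cF_t\}$. The state of the system is
\begin{equation}\label{sde}
x(t)=x_0+\int_0^tb(s,x(s),u(s))\,ds+\int_0^t\sigma(s,x(s))\,dW_s,
\end{equation}
and $k$ recursive costs are attached to it by the backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
y(t)=h(x(T))+\int_t^Tf(s,x(s),y(s),z(s),u(s))\,ds-\int_t^Tz(s)\,dW_s .
\end{equation}
Here $x\in\R^n$ and $y,z\in\R^k$, and the control domain $U$ is any nonempty subset of $\R^m$. One may think of $k$ agents who share one system. We write $y^u$ when the control has to be displayed.

\begin{definition}
The set $\mathcal U_{ad}$ of admissible controls consists of the predictable $U$-valued processes with $\sup_t\E|u(t)|^8<\infty$.
\end{definition}

\begin{problem}\label{prob}
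Given a nonzero row vector $\gamma_0\in\R^k$, minimize $J(u):=\gamma_0\,y^u(0)$ over $\mathcal U_{ad}$.
\end{problem}

A control is weakly Pareto optimal if no other control strictly lowers all $k$ initial costs. Under our assumptions every such control solves Problem \ref{prob} for some nonnegative $\gamma_0$ (Lemma \ref{lem:mix}), so the necessary conditions below apply to all Pareto optima.

For $k=1$, Dong and Meng \cite{DM} proved that a singular optimal control satisfies
\begin{equation}\label{DM}
(\delta G+\delta b^*P)\,\delta b\ge0 .
\end{equation}
Their expansion starts from the fact that, in a singular direction, the first-order variational BSDE has the zero solution. For $k\ge2$ only a weighted sum of its components vanishes. We ask what becomes of \eqref{DM} in this case.

Some informal observations suggest the answer. A singular spike of length $\varepsilon$ transfers an amount of order $\varepsilon$ between the agents at no first-order cost. If the decision to make the spike depends on the noise, then $z$ changes. Since $f_z$ depends on the control, this produces a term of order $\varepsilon^{3/2}$ with either sign, and that term must vanish. At order $\varepsilon^2$ two further effects appear. First, the decision can be taken by a lottery lasting a time of order $\varepsilon^2$, during which $z$ changes by an amount of order one. Second, the length of the spike can be a stopping time, and the best choice is governed by a Brownian stopping problem.

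We next recall earlier work. The first-order maximum principle for nonconvex control domains is due to Peng \cite{Pe}. For forward-backward systems, Yong \cite{Yo} and Wu \cite{Wu} treated $z$ as a control, and Hu \cite{Hu} obtained a principle with explicit adjoint processes that also covers vector-valued $y$. Pareto weights that evolve in time are familiar from \cite{DGS}; see also the moving scalarization of \cite{IZ}.

Second-order conditions for singular stochastic controls go back to Tang \cite{Ta}. Zhang and Zhang \cite{ZZ1,ZZ2} allowed a controlled diffusion, using variations on deterministic time intervals and Malliavin regularity assumptions. Their setting is related to ours: if $f$ is affine in $(y,z)$, the Pareto weights can be added to the state, and they have a controlled diffusion. For recursive costs, \cite{DM} was followed by results for convex control domains \cite{Zh} and for delay systems \cite{HM}. As far as we know, singular controls that transfer cost between several recursive utilities have not been treated. The square-root stopping boundaries and the Hermite martingale used below are classical tools of Shepp \cite{Sh} and Davis \cite{Da}.

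We prove an equality condition of order $3/2$ (Theorem \ref{thm:orth}) and an explicit inequality of order two (Theorem \ref{thm:main}), which reduces to \eqref{DM} when $k=1$. Theorem \ref{thm:suff} is a local converse for finite $U$, right-continuous data and a single singular alternative to the reference control. It is in this sense that the conditions are sharp. We make no sufficiency claim when several alternatives are singular at once. Section 2 states the results, Section 3 expands the cost, Section 4 proves the theorems, and Section 5 gives examples.

\section{Formulation of the Problem and the Main Results}

\subsection{Notations}

We write $\E_\tau=\E[\,\cdot\,|\cF_\tau]$. A star denotes transposition, and $M(\xi)^2$ is the value of a bilinear map $M$ at $(\xi,\xi)$. Fix a reference control $\bar u\in\mathcal U_{ad}$ with trajectory $(\bar x,\bar y,\bar z)$. If $\varphi$ is a coefficient or one of its derivatives, put
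\[
\varphi(t;w)=\varphi(t,\bar x(t),\bar y(t),\bar z(t),w),\qquad
\bar\varphi(t)=\varphi(t;\bar u(t)),\qquad
\delta\varphi(t;w)=\varphi(t;w)-\bar\varphi(t).
\]
For a control $v$, the argument $(t;v)$ means $(t;v(t))$. We use predictable versions of all processes.

\subsection{Basic Assumptions}

\begin{assumption}\label{ass}
The functions $b,\sigma,f,h$ are Borel, continuous in $u$, and twice differentiable in $(x,y,z)$. Their first and second derivatives are bounded, and their second derivatives are Lipschitz in $(x,y,z)$, uniformly in $(t,u)$. Moreover,
$|b(t,0,u)|+|\sigma(t,0)|+|f(t,0,0,0,u)|\le C(1+|u|)$.
\end{assumption}

This assumption is in force throughout. It gives unique solutions of \eqref{sde}--\eqref{bsde} with eighth moments. We use the following conditional form of the usual estimate \cite{BDHPS}, together with its analogue for forward equations.

\begin{lemma}\label{lem:std}
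Let $(Y,Z)$ be the square-integrable solution of $-dY=g(t,Y,Z)dt-Z\,dW$, where $g$ is uniformly Lipschitz in $(Y,Z)$. For stopping times $\tau\le\tau'\le T$ and real $j\ge2$,
\[
\E_\tau\Big[\sup_{[\tau,\tau']}|Y|^j+\Big(\int_\tau^{\tau'}|Z|^2dt\Big)^{j/2}\Big]
\le C_j\,\E_\tau\Big[|Y(\tau')|^j+\Big(\int_\tau^{\tau'}|g(t,0,0)|dt\Big)^j\Big].
\]
\end{lemma}

\subsection{The Main Results}

The invertible $k\times k$ matrix $\Gamma$ and the row vector of weights $\gamma$ are defined by
\[
d\Gamma=\Gamma(\bar f_y\,dt+\bar f_z\,dW),\quad\Gamma(0)=I,\qquad\gamma=\gamma_0\Gamma .
\]
The first-order adjoint processes $p,q$ are $k\times n$ matrices. They solve
\begin{gather*}
-dp=G(t;\bar u)\,dt-q\,dW,\qquad p(T)=h_x(\bar x(T)),\\
G(t;w):=p\,b_x(t;w)+q\bar\sigma_x+f_x(t;w)+f_y(t;w)p+f_z(t;w)(p\bar\sigma_x+q).
\end{gather*}
The second-order adjoint processes $P,Q$ are symmetric $n\times n$ matrices. They solve
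\begin{gather*}
-dP=\{P\bar b_x+\bar b_x^*P+\bar\sigma_x^*P\bar\sigma_x+Q\bar\sigma_x+\bar\sigma_x^*Q+\Theta\}dt-Q\,dW,\qquad P(T)=\gamma(T)h_{xx}(\bar x(T)),\\
\Theta(\xi)^2:=\gamma\big\{p\,\bar b_{xx}(\xi)^2+(q+\bar f_zp)\bar\sigma_{xx}(\xi)^2+\nabla^2\bar f\,\big(\xi,\,p\xi,\,(p\bar\sigma_x+q)\xi\big)^2\big\},
\end{gather*}
where $\nabla^2f$ is the Hessian in $(x,y,z)$. The increment of the vector Hamiltonian and the Weierstrass excess are
\begin{align*}
\delta H(t;w)&:=p\,\delta b(t;w)+\delta f(t;w)\in\R^k,\\
\cE(t;w,Z)&:=\gamma\big\{p\,\delta b(t;w)+f(t,\bar x,\bar y,\bar z+Z,w)-\bar f-\bar f_zZ\big\},\qquad Z\in\R^k.
\end{align*}
The first-order maximum principle says that $\gamma\,\delta H(t;w)\ge0$ for all $w\in U$.

\begin{definition}
A control $v\in\mathcal U_{ad}$ is a singular direction if $\gamma(t)\,\delta H(t;v)=0$ for a.e.\ $t$, a.s.
\end{definition}

In particular, if $\bar u$ is singular on a region $V$ as in \cite{DM,Ta}, then every constant in $V$ is a singular direction.

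\begin{theorem}\label{thm:orth}
Let Assumption \ref{ass} hold, let $\bar u$ solve Problem \ref{prob}, and let $v,w$ be singular directions. Then
\begin{equation}\label{orth}
\gamma(t)\,\delta f_z(t;w)\,\Gamma(t)^{-1}\Gamma(s)\,\delta H(s;v)=0\quad\text{a.s.}
\end{equation}
for a.e.\ pair $t<s$, and also for a.e.\ $t$ with $s=t$.
\end{theorem}

For a singular direction $v$, let $D:=\delta H(t;v)$ be the rate of transfer. With all increments evaluated at $(t;v)$, define
\begin{align*}
K&:=(\gamma\,\delta G+\delta b^*P)\,\delta b+\gamma(\delta f_y-\delta f_z\bar f_z)D,
&\mu&:=\gamma\,\delta f_z\,\delta f_z\,D,\\
\rho&:=\inf_{w\in U,\ \lambda\ne0}\ 2\lambda^{-2}\,\cE(t;w,\lambda D),
&R&:=\gamma f_{zz}(t;v)(D)^2 .
\end{align*}
Since $f$ is Lipschitz in $z$, letting $\lambda\to\infty$ shows that $\rho\le0$. Finally, put
\[
\mathcal I:=[2-\sqrt6,\,2+\sqrt6\,]=\{\alpha:\alpha^2\le4\alpha+2\},\qquad
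\vartheta(\alpha):=\frac{\alpha^2}{4\alpha+2}\in[0,1]\quad(\alpha\in\mathcal I).
\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $\bar u$ solve Problem \ref{prob}, and let $v$ be a singular direction. Then for a.e.\ $t$, a.s., $\rho$ is finite and
\begin{equation}\label{main}
K+\alpha\mu+\vartheta(\alpha)R+\big(1-\vartheta(\alpha)\big)\rho\ \ge\ 0\qquad\text{for all }\alpha\in\mathcal I .
\end{equation}
\end{theorem}

The value $\alpha=0$ and the endpoints of $\mathcal I$ give, respectively,
\begin{gather}
\cE(t;w,\lambda D)+\tfrac12K\lambda^2\ge0\quad(w\in U,\ \lambda\in\R),\label{weier}\\
K+R+2\mu\ge\sqrt6\,|\mu| .\notag
\end{gather}
Thus the first-order principle is the case $\lambda=0$ of a stronger inequality.

If $k=1$ and $\gamma_0=1$, then $D=0$ and $\mu=R=\rho=0$. Our $P$ is then $\gamma$ times the process $P$ of \cite{DM}, so \eqref{main} is \eqref{DM}. If $k=2$, then $D$ and $\delta f_zD$ both lie in the line $\ker\gamma$, which forces $\mu=0$. Taking $w=v(t)$ and $\lambda\to0$ shows, for every $k$, that $R\ge\rho$. Hence for two agents \eqref{main} is equivalent to \eqref{weier}, and the parameter $\alpha$ matters from three agents on.

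\begin{theorem}\label{thm:suff}
Let Assumption \ref{ass} hold, let $U$ be finite, and let $b,\sigma,f$ and their first two derivatives be jointly continuous. Let $\bar u\in\mathcal U_{ad}$, and let $v$ be a singular direction for which \eqref{orth} holds with $w=v$. Fix $t<T$ and suppose that, a.s.,
\begin{enumerate}
\item[(a)] $\bar u,v,\bar z,q$ are right-continuous at $t$;
\item[(b)] $\gamma(t)\delta H(t;w)>0$ for all $w\in U\setminus\{\bar u(t),v(t)\}$;
\item[(c)] at time $t$, $\rho$ is finite and \eqref{main} holds strictly for all $\alpha\in\mathcal I$.
\end{enumerate}
Then there are a stopping time $\tau>t$ and an $\cF_t$-measurable $c>0$ such that
\[
\gamma(t)\big(y^u(t)-\bar y(t)\big)\ge c\,\E_t\Big[\Big(\int_t^\tau1_{\{u\ne\bar u\}}dr\Big)^2\Big]
\]
for every $u\in\mathcal U_{ad}$ that equals $\bar u$ outside $(t,\tau)$.
\end{theorem}

For $t=0$ the left side is $J(u)-J(\bar u)$. For $t>0$, its nonnegativity is necessary for optimality by Lemma \ref{lem:mix}.

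\section{Taylor Expansion of the Cost}

\subsection{The Variation Equation}

Let $u\in\mathcal U_{ad}$ have trajectory $(x,y,z)$. Set
\[
X=x-\bar x,\quad\Sigma=\sigma(t,\bar x+X)-\bar\sigma,\quad Y=y-\bar y-pX,\quad Z=z-\bar z-qX-p\Sigma .
\]
It\^o's formula gives
\begin{equation}\label{var}
-dY=\{\bar f_yY+\bar f_zZ+F(t,X,Y,Z,u)\}dt-Z\,dW,
\end{equation}
where $Y(T)=h(x(T))-h(\bar x(T))-h_x(\bar x(T))X(T)$ and
\begin{align*}
F(t,X,Y,Z,w):={}&f(t,\bar x+X,\bar y+pX+Y,\bar z+qX+p\Sigma+Z,w)-\bar f-\bar f_yY-\bar f_zZ\\
&+p\{b(t,\bar x+X,w)-\bar b\}+q\Sigma-G(t;\bar u)X .
\end{align*}
The function $F$ is uniformly Lipschitz in $(Y,Z)$, and $\gamma F(t,0,0,Z,w)=\cE(t;w,Z)$.

Put $\nu=1+|q|$ and $\Delta=\nu|X|+|Y|$. By Lemma \ref{lem:std}, $p$ is bounded and $\E_\tau(\int_\tau^T\nu^2dt)^j\le C_j$ for all stopping times $\tau$ and all $j\ge1$. Therefore $|\delta G|\le C\nu$, and Taylor's formula gives, with deterministic constants,
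\begin{align}
F(t,X,Y,Z,w)&=F(t,0,0,Z,w)+\delta G(t;w)X+\delta f_y(t;w)Y+O(\Delta^2+\Delta|Z|),\label{T1}\\
F(t,0,0,Z,w)&=\delta H(t;w)+\delta f_z(t;w)Z+O(|Z|^2),\label{T2}\\
F(t,X,Y,Z,w)&=\delta H(t;w)+O(\Delta+|Z|).\label{T3}
\end{align}

The term $\delta f_zZ$ is too large for a direct estimate. We remove it by correcting the weights. Let $\Lambda$ be a bounded predictable $k\times k$ matrix process that vanishes on $[0,t]$, and put
\[
\Phi(r)=\int_0^r\gamma\Lambda\Gamma^{-1}dW,\qquad\chi=\Phi\Gamma .
\]
We have $d(\Gamma Y)=-\Gamma F\,dr+\Gamma(Z+\bar f_zY)dW$. It\^o's formula for $(\gamma_0+\Phi)\Gamma Y$ then yields, for every stopping time $\tau\in[t,T]$,
\begin{equation}\label{exact}
\gamma(t)Y(t)=\E_t\Big[(\gamma+\chi)(\tau)Y(\tau)+\int_t^\tau\big\{(\gamma+\chi)F-\gamma\Lambda(Z+\bar f_zY)\big\}dr\Big].
\end{equation}
The stochastic integrals are true martingales because $\Gamma$, $\Gamma^{-1}$ and $\Phi$ have moments of all orders.

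For $L\ge1$ define the continuous process
\[
g_L(r):=\Big(\E_r\Big[\Big(\int_0^T\nu^21_{\{\nu>L\}}ds\Big)^2\Big]\Big)^{1/2}.
\]
For each $r$ it decreases a.s.\ to zero as $L\to\infty$.

\begin{lemma}\label{lem:after}
Suppose that $u=\bar u$ after a stopping time $\tau$, and let $\xi=X(\tau)$. Then $|Y(\tau)|\le C\min(|\xi|,|\xi|^2)$ and
\[
\big|\gamma(\tau)Y(\tau)-\tfrac12P(\tau)(\xi)^2\big|\le C|\gamma(\tau)|\,|\xi|^2\big(L|\xi|+g_L(\tau)\big).
\]
\end{lemma}

\begin{proof}
All orders below refer to $[\tau,T]$ and to moments of any order conditional on $\cF_\tau$. Let $dX_1=\bar b_xX_1dr+\bar\sigma_xX_1dW$ with $X_1(\tau)=\xi$. Then
\[
\sup|X|=O(|\xi|),\qquad\sup|X-X_1|=O(|\xi|^2),\qquad\sup|\gamma|=O(|\gamma(\tau)|).
\]
Also $|F(r,X,0,0,\bar u)|\le C\min(\nu|X|,\nu^2|X|^2)$ and $|Y(T)|\le C\min(|X(T)|,|X(T)|^2)$. By Lemma \ref{lem:std}, both $\sup|Y|$ and $(\int|Z|^2)^{1/2}$ are $O(\min(|\xi|,|\xi|^2))$.

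It\^o's formula gives
\[
P(\tau)(\xi)^2=\E_\tau\Big[P(T)(X_1(T))^2+\int_\tau^T\Theta(X_1)^2dr\Big],\qquad
\gamma(\tau)Y(\tau)=\E_\tau\Big[\gamma(T)Y(T)+\int_\tau^T\gamma F\,dr\Big].
\]
Since $|\Theta|\le C|\gamma|\nu^2$, we get $|P|\le C|\gamma|$. This settles the case $|\xi|\ge1$.

For $|\xi|\le1$, use $|\gamma(T)Y(T)-\frac12P(T)(X(T))^2|\le C|\gamma(T)||X(T)|^3$ and
\[
\big|\gamma F-\tfrac12\Theta(X)^2\big|\le C|\gamma|\big\{(\Delta+|Z|)(|Y|+|Z|)+\nu^2|X|^2\min(1,\nu|X|)\big\}.
\]
The claim follows from $\min(1,\nu|X|)\le L|X|+1_{\{\nu>L\}}$ and H\"older's inequality.
\end{proof}

\subsection{Expansion on a Short Interval}

In this subsection, $v$ is a singular direction for which \eqref{orth} holds with $w=v$. We fix a time $t<T$ at which
\begin{equation}\label{att}
\gamma D=\gamma\,\delta f_z(t;v)D=0\quad\text{a.s.}
\end{equation}
The symbols $D,K,\mu,R$ denote values at $t$.

Fix admissible controls $w_0=\bar u$, $w_1=v$, and $w_2,\dots,w_l$. A \emph{pattern} is a predictable process $\iota$ with values in $\{0,\dots,l\}$ that vanishes on $[0,t]$. It defines the control $u(r)=w_{\iota(r)}(r)$. Put $a=1_{\{\iota=1\}}$, $a'=1_{\{\iota\ge2\}}$, and
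\[
A_r=\int_t^ra\,ds,\quad B_r=\int_t^ra\,dW,\quad A=A_T,\quad A'=\int_t^Ta'ds,\quad N=B_T^2-A .
\]
Define $\zeta$ by $A=\E_tA+\int_t^T\zeta\,dW$. We shall compare the change of cost with
\begin{equation}\label{model}
\cJ(\iota):=\E_t\Big[\tfrac12KA^2+\tfrac12\mu NA+\int_t^Te_{\iota(r)}(\zeta_r)\,dr\Big],\qquad e_j(\lambda):=\cE(t;w_j(t),\lambda D).
\end{equation}

To describe the times at which the coefficients may be frozen, let $\cE_j(r,Z)=\cE(r;w_j(r),Z)$ for $j\ne1$, and let
\[
\cE_1(r,Z)=\cE(r;v(r),Z)-\gamma(r)\{\delta H(r;v)+\delta f_z(r;v)Z\}.
\]
The first two $Z$-derivatives of each $\cE_j$ are bounded by $C|\gamma(r)|$. The functions $\cE_0,\cE_1$ vanish at $Z=0$ together with their gradients. Hence
\begin{equation}\label{lip}
|\cE_j(r,Z)-\cE_j(r,Z')|\le C|\gamma(r)|\,|Z-Z'|\,(1_{\{j\ge2\}}+|Z|+|Z'|).
\end{equation}
By \eqref{att}, $e_j(\lambda)=\cE_j(t,\lambda D)$ for all $j$, and $e_1''(0)=R$.

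Let $\eta\in(0,\frac12]$ be $\cF_t$-measurable, and choose an $\cF_t$-measurable integer $L\ge1$ with $g_L(t)<\eta$. Let $\tau_\eta>t$ be the first time $r$, capped at $T$, at which one of
\[
|\Gamma(t)^{-1}\Gamma(r)-I|,\qquad|P(r)-P(t)|,\qquad\int_t^r\nu^2ds,\qquad g_L(r),\qquad L(r-t)
\]
reaches $\eta$. Let $\cG_\eta$ be the predictable set of $r\in(t,\tau_\eta]$ with the following two properties.
\begin{enumerate}
\item[(G1)] Each of $\delta b(r;w_j)$, $\delta H(r;w_j)$, $\delta G(r;v)$, $\delta f_y(r;v)$, $\delta f_z(r;v)$, $\bar f_z(r)$ is within $\eta$ of its value at $t$.
\item[(G2)] $|\cE_j(r,Z)-\cE_j(t,Z)|\le\eta(|Z|^2+1_{\{j\ge2\}})$ for all $j$ and $Z$.
\end{enumerate}
Let $\mathbf d(r)$ be the list of the quantities in (G1) and of the functions $\cE_j(r,\cdot)\in C^2_{\rm loc}(\R^k)$. It takes values in a separable metric space. We note that
\begin{equation}\label{good}
\text{if }r_i\downarrow t\text{ and }\mathbf d(r_i)\to\mathbf d(t),\text{ then }r_i\in\cG_\eta\text{ for large }i .
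\end{equation}
Indeed, (G2) follows for large $|Z|$ from the Lipschitz bound, and for the remaining $Z$ from convergence in $C^2$.

\begin{lemma}\label{lem:exp}
There is a finite $\cF_t$-measurable $C$, independent of $\eta$, such that every pattern vanishing outside $\cG_\eta$ satisfies
\[
\big|\gamma(t)(y^u(t)-\bar y(t))-\cJ(\iota)\big|\le C\eta^{1/4}\,\E_t[A^2+A']+C\,\E_t\int_{(t,T]\setminus\cG_\eta}\zeta^2dr .
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau_\eta$, and let $\|\cdot\|_j$ be the $L^j$ norm conditional on $\cF_t$. For a process $\xi$ put $\widehat\xi=\sup_{[t,\tau]}|\xi|$ and $[\xi]=(\int_t^\tau|\xi|^2dr)^{1/2}$. Let $S=A+A'$ and $\cS^2=\E_t[A^2+A']$. Then
\[
S\le\tau-t\le\eta/L,\qquad\|A'\|_2\le\sqrt\eta\,\cS,\qquad\|S\|_2\le2\cS .
\]
Note that $Y(t)=y^u(t)-\bar y(t)$, and that $\zeta=0$ after $\tau$.

\emph{Step 1: sizes.} By (G1), $|\delta b(r;u)|+|\delta H(r;u)|\le C(a+a')$. The forward estimate, \eqref{T3}, and Lemmas \ref{lem:std} and \ref{lem:after} give, for $j\ge2$,
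\begin{equation}\label{size}
\|\widehat X\|_j+\|\widehat Y\|_j+\|[Z]\|_j\le C\|S\|_j,\qquad[\Delta]\le\sqrt\eta\,(\widehat X+\widehat Y).
\end{equation}

\emph{Step 2: leading terms.} The process $X(r)-A_r\delta b(t;v)$ has drift $O(\eta a+a'+|X|)$ and diffusion $O(|X|)$. The generator in \eqref{var} equals $aD+O(\eta a+a'+\Delta+|Z|)$. Moreover, $\|Y(\tau)\|_2\le C\|S^2\|_2\le C\eta\cS$. The BSDE with generator $aD$ and zero terminal value has the solution $((\E_rA-A_r)D,\ \zeta D)$. Therefore
\begin{equation}\label{lead}
\Big\|\sup_{[t,\tau]}|X(r)-A_r\delta b(t;v)|\Big\|_2+\Big\|\sup_{[t,\tau]}|Y(r)-(\E_rA-A_r)D|\Big\|_2+\big\|[Z-\zeta D]\big\|_2\le C\sqrt\eta\,\cS .
\end{equation}
Take $\Lambda=a\,\delta f_z(\cdot\,;v)$ in \eqref{exact}. The Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{chi}
\|\widehat\chi\|_j+\|\widehat B\|_j\le C\|\sqrt A\|_j,\qquad
\Big\|\sup_{[t,\tau]}|\chi(r)-B_r\gamma(t)\delta f_z(t;v)|\Big\|_4\le C\eta\|\sqrt A\|_4 .
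\end{equation}

\emph{Step 3: cancellation.} For fixed $r$, the integral $\Phi(r)$ is a limit in probability of sums $\sum_i\phi_i(W_{r_{i+1}}-W_{r_i})$ over uniform partitions of $[0,r]$. Here $\phi_i$ is the average of $\gamma\Lambda\Gamma^{-1}$ over $[r_{i-1},r_i]$. For a.e.\ $r$, relation \eqref{orth} says that every $\phi_i$ annihilates $\Gamma(r)\delta H(r;v)$. Hence $\chi(r)\delta H(r;v)=0$ for a.e.\ $r$, a.s.

By \eqref{T1}--\eqref{T3}, the integrand in \eqref{exact} is therefore
\begin{equation}\label{integrand}
\cE_{\iota}(r,Z)+a\big\{\gamma\,\delta G\,X+\gamma(\delta f_y-\delta f_z\bar f_z)Y+\chi\,\delta f_zZ\big\},
\end{equation}
with increments taken at $(r;v)$, plus a remainder bounded by
\[
C(a'\Delta+\Delta^2+\Delta|Z|)+C|\chi|(a'+a\Delta+\Delta^2+|Z|^2).
\]

\emph{Step 4: remainders.} By \eqref{size} and the Cauchy--Schwarz inequality, the first group contributes at most $C\sqrt\eta\,\cS^2$. For the second group and the terminal term $\chi(\tau)Y(\tau)$ we have
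\begin{align*}
\E_t[\widehat\chi A']&\le\eta^{1/4}\,\E_t[A'+\widehat\chi^{\,4}]\le C\eta^{1/4}\cS^2,\\
\E_t\big[\widehat\chi\sqrt A\,[\Delta]\big]&\le\|\widehat\chi\|_4\|\sqrt A\|_4\|[\Delta]\|_2\le C\sqrt\eta\,\cS^2,\\
\E_t\big[\widehat\chi\,(\widehat X^2+[\Delta]^2+[Z]^2)\big]&\le C\,\E_tS^{5/2}\le C\sqrt\eta\,\cS^2 .
\end{align*}
In the first line we split according to whether $\widehat\chi\le\eta^{1/4}$ and used $A'\le\eta$. In the last we used H\"older's inequality with exponents $5$ and $5/4$.

Since $LS\le\eta$, Lemma \ref{lem:after} and \eqref{lead} also give
\[
\E_t[\gamma(\tau)Y(\tau)]=\tfrac12P(t)(\delta b(t;v))^2\,\E_tA^2+O(\sqrt\eta\,\cS^2).
\]

\emph{Step 5: freezing.} In the braces of \eqref{integrand}, replace the coefficients by their values at $t$. Replace $X,Y,Z,\chi$ by their approximations in \eqref{lead} and \eqref{chi}. The expected error is $O(\sqrt\eta\,\cS^2)$; for the term containing $\chi$, use H\"older's inequality with exponents $4,4,2$. Since $N=2\int aB\,dW$, we have
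\[
\E_t\int aA_r\,dr=\E_t\int a(\E_rA-A_r)\,dr=\tfrac12\E_tA^2,\qquad\E_t\int aB\zeta\,dr=\tfrac12\E_t[NA].
\]
Together with the terminal term, this produces the first two terms of \eqref{model}.

Finally, \eqref{lip} and \eqref{lead} allow us to replace $\cE_\iota(r,Z)$ by $\cE_\iota(r,\zeta D)$ with error $O(\sqrt\eta\,\cS^2)$. On $\cG_\eta$, the latter differs from $e_\iota(\zeta)$ by at most $C\eta(\zeta^2+a')$, by (G2). On the rest of $(t,\tau]$ we have $\iota=0$, and the difference is at most $C\zeta^2$.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Conditional Optimality}

The comparison theorem is not available for systems of BSDEs. Short lotteries take its place.

\begin{lemma}\label{lem:mix}
(i) Every weakly Pareto optimal control solves Problem \ref{prob} for some nonzero $\gamma_0$ with nonnegative entries.

(ii) If $\bar u$ solves Problem \ref{prob}, $t<T$, and $u\in\mathcal U_{ad}$ equals $\bar u$ on $[0,t]$, then $\gamma(t)(y^u(t)-\bar y(t))\ge0$ a.s.
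\end{lemma}

\begin{proof}
Let $u^0,u^1$ agree on $[0,t]$, and let $\pi\in(0,1)$. Choose an event $E\in\sigma(W_{t+\varepsilon}-W_t)$ of probability $\pi$. Let $u^\varepsilon=u^1$ on $(t+\varepsilon,T]\times E$, and $u^\varepsilon=u^0$ elsewhere. Uniqueness and stability for \eqref{sde}--\eqref{bsde} give
\[
y^{u^\varepsilon}(t+\varepsilon)=1_Ey^{u^1}(t)+1_{E^c}y^{u^0}(t)+o(1)\quad\text{in }L^2 .
\]
The generator along $u^\varepsilon$ is bounded in $L^2(dr\,d\mathbb P)$, so $y^{u^\varepsilon}(t)=\E_ty^{u^\varepsilon}(t+\varepsilon)+O(\sqrt\varepsilon)$. Hence
\[
y^{u^\varepsilon}(t)\to\pi y^{u^1}(t)+(1-\pi)y^{u^0}(t)\quad\text{in }L^2.
\]

For $t=0$, this shows that the closure of $\{y^u(0):u\in\mathcal U_{ad}\}$ is convex. If $\bar u$ is weakly Pareto optimal, that closure does not meet the open set $\bar y(0)-(0,\infty)^k$. Separating the two sets proves (i).

For (ii), take $u^0=\bar u$ and $u^1=u$, and put $\xi=y^u(t)-\bar y(t)$. Let $y^\pi$ solve \eqref{bsde} along $(\bar x,\bar u)$ on $[0,t]$, with terminal value $\bar y(t)+\pi\xi$. The convergence above and It\^o's formula for $\gamma(y^\pi-\bar y)$ give
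\[
0\le\gamma_0(y^\pi(0)-\bar y(0))=\pi\,\E[\gamma(t)\xi]+O(\pi^2).
\]
Thus $\E[\gamma(t)\xi]\ge0$. Replacing $u$ by $\bar u$ outside an arbitrary event of $\cF_t$ proves (ii).
\end{proof}

\subsection{The Condition of Order $3/2$}

\begin{proof}[Proof of Theorem \ref{thm:orth}]
A singular direction stays singular if we replace it by $\bar u$ wherever $|\delta b|+|\delta H|$ exceeds a given level. We may therefore assume that these quantities are bounded for $v$ and $w$.

For a control $u$ put $\phi^u=\gamma\,\delta f_z(\cdot\,;u)\Gamma^{-1}$ and $\psi^u=\Gamma\,\delta H(\cdot\,;u)$. Let $t<s<T$ be mean-square Lebesgue points of $\phi^v,\phi^w,\psi^v,\psi^w$, viewed as maps into $L^2(\Omega)$. Let $E\in\cF_s$ and $\xi_\varepsilon=(W_{t+\varepsilon}-W_t)/\sqrt\varepsilon$, and choose a sign. Define
\[
u=w\ \text{ on }(t,t+\varepsilon],\qquad u=v\ \text{ on }(s,s+\varepsilon]\times(E\cap\{\pm\xi_\varepsilon>0\}),\qquad u=\bar u\ \text{ elsewhere}.
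\]

Use \eqref{exact} on $[0,T]$ with $\Lambda=\delta f_z(\cdot\,;u)$. In every $L^j$, the quantities $\sup|X|$, $\sup|Y|$ and $(\int|Z|^2)^{1/2}$ are $O(\varepsilon)$. Likewise $Y(T)=O(\varepsilon^2)$ and $\sup|\chi|=O(\sqrt\varepsilon)$. The integral of $\nu^2$ over the two spike intervals tends to zero, so $\int1_{\{u\ne\bar u\}}\Delta\,dr=o(\varepsilon^{3/2})$. Since $\gamma\,\delta H(\cdot\,;u)=0$, formulas \eqref{T1} and \eqref{T2} give
\[
J(u)-J(\bar u)=\E\int_0^T\Big(\int_0^r\phi^u\,dW\Big)\psi^u(r)\,dr+o(\varepsilon^{3/2}).
\]

Freeze $\phi^u$ and $\psi^u$ at the left endpoint of each spike. By the choice of $t$ and $s$, the error is $o(\varepsilon^{3/2})$. After freezing, the interaction of each spike with itself has mean zero. What remains is
\[
0\le\E\big[1_E\,\phi^w(t)\psi^v(s)\,\xi_\varepsilon1_{\{\pm\xi_\varepsilon>0\}}\big]+o(1).
\]
The variable $\xi_\varepsilon$ is independent of the increments of $W$ outside $[t,t+\varepsilon]$. The $\sigma$-fields generated by those increments increase to $\cF_T$ as $\varepsilon\downarrow0$. Hence $\xi_\varepsilon1_{\{\pm\xi_\varepsilon>0\}}$ converges weakly in $L^2$ to a nonzero constant of the chosen sign. Using both signs and all $E$, we obtain $\phi^w(t)\psi^v(s)=0$, which is \eqref{orth}. Averaging over $s\in(t,t+\varepsilon)$ and letting $\varepsilon\to0$ gives the case $s=t$.
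\end{proof}

\subsection{The Second Order Condition}

The interval $\mathcal I$ comes from the following lemma. Its method is that of \cite{Sh,Da}.

\begin{lemma}\label{lem:herm}
(i) Let $B$ be a continuous martingale starting at zero, with bounded total quadratic variation $A$. Let $N$ be the terminal value of $B^2-\langle B\rangle$. Then there is $\alpha\in\mathcal I$ such that
\[
\E[NA]=\alpha\,\E A^2,\qquad\E N^2=(4\alpha+2)\,\E A^2 .
\]
The same holds conditionally on the initial $\sigma$-field.

(ii) Let $\mathsf B$ be a Brownian motion and $\mathsf N_r=\mathsf B_r^2-r$. For each $\alpha$ in the interior of $\mathcal I$, there is a stopping time $\varsigma\in L^2$ with
\[
\E\varsigma=1,\qquad\E[\varsigma\mathsf N_\varsigma]=\alpha\,\E\varsigma^2,\qquad\operatorname{Var}\varsigma=\vartheta(\alpha)\,\E\varsigma^2 .
\]
\end{lemma}

\begin{proof}
The process $B^4-6B^2\langle B\rangle+3\langle B\rangle^2$ is a martingale. This gives
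\begin{equation}\label{herm}
\E N^2=4\,\E[NA]+2\,\E A^2 .
\end{equation}
The Cauchy--Schwarz inequality then gives $\alpha^2\le4\alpha+2$, which proves (i).

For (ii), if $\alpha=0$ take $\varsigma=1$. Otherwise put $\kappa=\alpha/(4\alpha+2)$. The inequality $\alpha^2<4\alpha+2$ is equivalent to $4\kappa+2\kappa^2<1$. Let
\[
\varsigma=\inf\{r\ge0:\ r=1+\kappa\mathsf N_r\}.
\]
For $j>0$ write $A=\varsigma\wedge j$, $N=\mathsf N_A$ and $M=1+\kappa N$. Then $0\le A\le M$, and so
\[
4NA+2A^2\le(4/\kappa+2)^+M^2+4M/|\kappa| .
\]
Since $\E M=1$ and $\E M^2=1+\kappa^2\E N^2$, identity \eqref{herm} yields $\E N^2\le C+(4\kappa+2\kappa^2)^+\,\E N^2$. Hence $\E N^2$ and $\E A^2$ are bounded in $j$.

Letting $j\to\infty$, we find that $\varsigma=1+\kappa\mathsf N_\varsigma\in L^2$, that $\E\mathsf N_\varsigma=0$, and that \eqref{herm} holds at $\varsigma$. With $V=\E\mathsf N_\varsigma^2$ we have
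\[
\E[\varsigma\mathsf N_\varsigma]=\kappa V,\qquad\operatorname{Var}\varsigma=\kappa^2V,\qquad
\E\varsigma^2=\tfrac12(1-4\kappa)V=\frac{V}{4\alpha+2}.
\]
This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $w\in U$, and use Section 3.2 with $l=2$ and $w_2\equiv w$. Theorem \ref{thm:orth} gives \eqref{orth}, and gives \eqref{att} for a.e.\ $t$. A measurable map into a separable metric space is approximately continuous almost everywhere. By Fubini's theorem and \eqref{good}, for a.e.\ $t$ every $\cG_\eta$ has a.s.\ right density one at $t$. Fix such a $t$.

\emph{Step 1: a lottery followed by a stopped spike.} Fix $\lambda\ne0$, $\pi\in(0,1)$ and $\ell>0$. Fix also a bounded Brownian stopping time $\varsigma$ with $\E\varsigma=1$. Put $t'=t+\ell\varepsilon^2$, and introduce the independent Brownian motions
\[
\mathsf W_r=\frac{W_{t+\varepsilon^2r}-W_t}{\varepsilon}\quad(r\le\ell),\qquad
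\mathsf B_r=\frac{W_{t'+\varepsilon r}-W_{t'}}{\sqrt\varepsilon}.
\]
Let $\theta$ be the exit time of $\pi+\lambda\mathsf W$ from $(0,1)$. Let $E$ be the event that the exit occurs at $1$ by time $\ell$. Evaluate $\varsigma$ on $\mathsf B$, and write
\[
1_E=\mathbb P(E)+\int_0^{\theta\wedge\ell}\mathsf h\,d\mathsf W,\qquad\varsigma=1+\int_0^\varsigma\mathsf z\,d\mathsf B .
\]
Define a pattern by
\[
\iota=2\ \text{ on }\big(t,\,t+\varepsilon^2(\theta\wedge\ell)\big],\qquad
\iota=1\ \text{ on }(t',\,t'+\varepsilon\varsigma]\ \text{ if $E$ occurs},\qquad\iota=0\ \text{ elsewhere}.
\]
Then $A=\varepsilon\varsigma1_E$ and $A'\le\ell\varepsilon^2$. After rescaling time, $\zeta$ equals $\mathsf h$ in the first phase and $\sqrt\varepsilon\,\mathsf z1_E$ in the second. By dominated convergence, $\varepsilon^{-2}\cJ(\iota)$ tends to
\begin{equation}\label{limit}
\E\int_0^{\theta\wedge\ell}e_2(\mathsf h_r)\,dr+\tfrac12\,\mathbb P(E)\big\{K\,\E\varsigma^2+\mu\,\E[\varsigma\mathsf N_\varsigma]+R\operatorname{Var}\varsigma\big\}.
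\end{equation}
In these expectations the $\cF_t$-measurable data are held fixed.

\emph{Step 2: removing the bad times.} Fix $\eta$, and let $\mathcal C=(t,T]\setminus\cG_\eta$. Let $\tilde\iota$ be the pattern obtained by setting $\iota$ to zero on $\mathcal C$, and mark its quantities with a tilde. Let $\varepsilon\to0$ along a sequence.

The set $\mathcal C$ has right density zero at $t$, so $\|A-\tilde A\|_2=o(\varepsilon)$, with norms conditional on $\cF_t$. It follows that
\[
\E_t\int|\zeta-\tilde\zeta|^2dr=o(\varepsilon^2),\qquad\|B_T-\tilde B_T\|_4=o(\sqrt\varepsilon).
\]
The processes $\mathsf h$ and $\mathsf z$ are square integrable, with laws independent of $\varepsilon$. Truncating them at a fixed level and then raising the level gives
\[
\E_t\int_{\mathcal C}(a'+\zeta^2)\,dr=o(\varepsilon^2).
\]
These bounds and \eqref{lip} imply $\cJ(\tilde\iota)=\cJ(\iota)+o(\varepsilon^2)$ and $\E_t\int_{\mathcal C}\tilde\zeta^2dr=o(\varepsilon^2)$.

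Apply Lemmas \ref{lem:exp} and \ref{lem:mix}(ii) to $\tilde\iota$. They show that \eqref{limit} is at least $-C\eta^{1/4}(\E\varsigma^2+\ell)$. Since $\eta$ is arbitrary, \eqref{limit} is nonnegative.

\emph{Step 3: making the lottery rare.} Expression \eqref{limit} depends only on the laws of $\mathsf W$ and $\mathsf B$, so we may let $\ell\to\infty$. Then $\mathbb P(E)\to\pi$ and $\mathsf h\to\lambda1_{[0,\theta]}$ in $L^2$. The function $e_2$ is Lipschitz, and $\E\theta=\pi(1-\pi)/\lambda^2$. Dividing by $\pi/2$ and letting $\pi\to0$, we obtain
\[
2\lambda^{-2}\cE(t;w,\lambda D)\,(\E\varsigma)^2+K\,\E\varsigma^2+\mu\,\E[\varsigma\mathsf N_\varsigma]+R\operatorname{Var}\varsigma\ge0 .
\]
By Brownian scaling this holds for every bounded $\varsigma$, and by truncation for every $\varsigma\in L^2$. Insert the stopping time of Lemma \ref{lem:herm}(ii) and divide by $\E\varsigma^2$:
\[
K+\alpha\mu+\vartheta(\alpha)R+(1-\vartheta(\alpha))\,2\lambda^{-2}\cE(t;w,\lambda D)\ge0 .
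\]
Outside one null set, this holds for a countable dense set of triples $(w,\lambda,\alpha)$. By continuity it holds for all of them. The case $\alpha=0$ gives $\rho\ge-K$. Taking the infimum over $(w,\lambda)$ gives \eqref{main}.
\end{proof}

\subsection{Sufficiency}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
Let $w_2,\dots,w_l$ list the points of $U$. All constants below are $\cF_t$-measurable. By (a), $\mathbf d$ is right-continuous at $t$, and \eqref{att} follows by passage to the limit. By \eqref{good}, for each $\eta$ there is a stopping time $\tau>t$ such that $(t,\tau)\subset\cG_\eta$ and $\bar u,v$ are constant on $[t,\tau)$.

Let $u=\bar u$ outside $(t,\tau)$. Represent $u$ by a pattern with $\iota=0$ where $u=\bar u$, and with $\iota\ge2$ only where $u\notin\{\bar u,v\}$. Then $\zeta=0$ after $\tau$, so the last term in Lemma \ref{lem:exp} vanishes.

Let $3c_0>0$ be the minimum over $\mathcal I$ of the left side of \eqref{main}. By the definition of $\rho$, we have $2e_j(\lambda)\ge\rho\lambda^2$ for all $j$ and $\lambda$. Two improvements are available.
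\begin{itemize}
\item There is $\lambda_0>0$ such that $2e_1(\lambda)\ge(R-c_0)\lambda^2$ for $|\lambda|\le\lambda_0$.
\item For the indices $j\ge2$ that can occur, $e_j(0)>0$ by (b). Hence $2e_j(\lambda)\ge(\rho-c_0)\lambda^2+c_1$ for some $c_1>0$ and all $\lambda$.
\end{itemize}
Since $\rho\le0$ and $\E_t\int\zeta^2dr\le\E_tA^2$, it follows that
\begin{equation}\label{lower}
2\cJ(\iota)\ge(K+\rho-c_0)\,\E_tA^2+\mu\,\E_t[NA]+(R-\rho)\,\Psi+c_1\E_tA',
\end{equation}
where $\Psi=\E_t\int a\zeta^21_{\{|\zeta|\le\lambda_0\}}dr$.

By Lemma \ref{lem:herm}(i), there is an $\cF_t$-measurable $\alpha\in\mathcal I$ with
\[
\E_t[NA]=2\,\E_t\int aB\zeta\,dr=\alpha\,\E_tA^2,\qquad4\,\E_t\int aB^2dr=(4\alpha+2)\,\E_tA^2 .
\]
Large values of $\zeta$ contribute little to the first integral. Indeed, H\"older's inequality with exponents $5$ and $5/4$ gives
\[
\E_t\int a|B\zeta|1_{\{|\zeta|>\lambda_0\}}dr\le\lambda_0^{-1}\E_t\Big[\sup|B|\int\zeta^2dr\Big]\le C\,\E_tA^{5/2}\le C\sqrt\eta\,\E_tA^2 .
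\]
Applying the Cauchy--Schwarz inequality to the remaining part, we get
\[
(|\alpha|-C\sqrt\eta)\,\E_tA^2\le\big((4\alpha+2)\,\Psi\,\E_tA^2\big)^{1/2}.
\]
On $\mathcal I$, the factor $4\alpha+2$ is bounded away from zero. Hence $\Psi\ge(\vartheta(\alpha)-C\sqrt\eta)\,\E_tA^2$. Since $R\ge\rho$, inequality \eqref{lower} becomes
\[
2\cJ(\iota)\ge(2c_0-C\sqrt\eta)\,\E_tA^2+c_1\E_tA' .
\]
For $\eta$ small enough, independently of $u$, Lemma \ref{lem:exp} now gives
\[
\gamma(t)(y^u(t)-\bar y(t))\ge2c\,\E_t[A^2+A']\ge c\,\E_t(A+A')^2
\]
with some $c>0$. This is the assertion.
\end{proof}

\section{Examples}

In both examples, $T=1$, $U=\{0,1\}$, $dx=u\,dt$ and $x_0=0$. Each agent has a separate scalar recursive cost, and $J$ is the sum of the costs. We take $\bar u\equiv0$ and $v\equiv1$, and write $A=\int_0^1u\,dt$. In both cases $\bar x,\bar y,\bar z,p,q$ vanish and $\Gamma=I$.

\medskip
\noindent\textbf{Example 1 (two agents).} Let $\kappa,\beta>0$. Let $g$ be smooth with bounded derivatives and $g(0)=g'(0)=0$. Take
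\[
f^1=u(1+\kappa y^1)+g(z^1),\qquad f^2=-u,\qquad h^1=0 ,
\]
and let $h^2$ be smooth and compactly supported, with $h^2(x)=-\beta x^2/2$ on $[-1,1]$. Then $v$ is singular, $\delta f_z=0$, and
\[
D=(1,-1)^*,\qquad P=-\beta,\qquad K=\kappa-\beta,\qquad\cE(t;w,\lambda D)=g(\lambda).
\]

For $g=0$ one computes
\[
J(u)=\E\big[(e^{\kappa A}-1)/\kappa-A-\beta A^2/2\big].
\]
Thus $\bar u$ is optimal when $\kappa\ge\beta$, although $(\gamma\,\delta G+\delta b^*P)\delta b=-\beta<0$. The direct analogue of \eqref{DM} is therefore false for two agents.

For general $g$, condition \eqref{main} reads
\[
\kappa-\beta+\inf_{\lambda\ne0}2g(\lambda)/\lambda^2\ge0 .
\]
By Theorems \ref{thm:main} and \ref{thm:suff}, this inequality is necessary, and its strict form gives optimality on a short random interval. The threshold depends on values of $g$ far from $\bar z=0$. It cannot be read from the derivatives of $f$ along the reference trajectory.

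\medskip
\noindent\textbf{Example 2 (three agents).} Let $\kappa>0$ and $h=0$, and take
\[
f^1=u(1+z^1),\qquad f^2=-u(2+\kappa y^2),\qquad f^3=u(1-z^3).
\]
Then $D=(1,-2,1)^*$ and $\delta f_z=\operatorname{diag}(1,0,-1)$. The direction $v$ is singular, \eqref{orth} holds, and
\[
K=2\kappa,\qquad\mu=2,\qquad R=\rho=0 .
\]
Every deterministic control has $J(u)=2\int_0^A(1-e^{-\kappa r})\,dr\ge0=J(\bar u)$. Nevertheless, Theorem \ref{thm:main} shows that $\bar u$ is not optimal when
\[
\kappa<\sqrt6-2 .
\]
When $\kappa>\sqrt6-2$, Theorem \ref{thm:suff} shows that $\bar u$ is optimal among the controls that agree with it after a suitable positive stopping time. If $f^3$ is replaced by $u$, the direction $v$ remains singular but \eqref{orth} fails. In that case $\bar u$ is not optimal for any $\kappa$.

\end{document}
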